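# Zero Duality Gap in View of Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the zero duality gap theorem of Bui, Burachik, Kruger and Yost. The theorem concerns finitely many functions $X\to\mathbb R\cup\{+\infty\}$ that are finite at a common point. Conjugates are taken with respect to a family $\mathcal L$ of real functions on $X$ that is closed under addition. The equality between the conjugate of the sum and the infimal convolution of the conjugates is equivalent to each of two $\varepsilon$-subdifferential conditions. When $\mathcal L$ has the topology of pointwise convergence, the equality also implies two closedness conditions, and under a sum rule all five conditions are equivalent.

We replace each family of sets in the theorem by its gauge. Every condition then compares two of three functions $\alpha\le\beta\le\gamma$, and the only implication that is not formal follows by taking an infimum over $X$. Two examples show that the one-way implications cannot be reversed in general.

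**Contents**

1. Introduction
2. Preliminaries on Conjugates and Gauges
3. Conditions for Zero Duality Gap
4. Gauges with Weak\* Topology
5. Examples

## 1 Introduction

In abstract convexity [9], conjugates and subdifferentials are formed with a prescribed family $\mathcal L$ of functions in place of the linear functionals. For a sum $f=f_1+\dots+f_m$, the basic duality question is whether
$$f^*=f_1^*\,\Box\cdots\Box\,f_m^*. \tag{1}$$

For convex functions, Borwein, Burachik and Yao [1, Theorem 3.2] characterized (1) using the sum rule of Hiriart-Urruty and Phelps [7]. A related equivalence is due to Boţ and Grad [2]. Bui, Burachik, Kruger and Yost [3] carried the result over to abstract convexity, building also on [8]. Their main theorem has a topology-free part [3, Theorem 16] and a full form with five conditions [3, Theorem 35]. The first is proved by a cycle of separate approximation arguments. The second also needs a sum rule proved with nets, and another net argument taken from [1].

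We prove both by working with functions instead of sets. A family of sets $(A_\varepsilon)$ is recorded by its *gauge*, which measures the level at which a point enters the family. An inclusion $A_\varepsilon\subset B_{K\varepsilon}$ becomes an inequality between gauges, and taking closures becomes taking the lower semicontinuous hull. A single gauge has to be computed. After that, the theorem can be read from the table in Section 4.2, without nets or approximate minimizers.

The closest earlier argument we know is that of Dinh, Goberna, López and Volle [5, Lemmas 3.1–3.3 and (3.12)]; see also [6, Section 4]. For nonconvex problems on locally convex spaces, they characterize zero duality gap through the sublevel sets of the analogue of our function $\gamma$. The idea behind Proposition 4, and behind the equivalence of (ii) and (iii) in Theorem 5, is already there. The underlying addition of Fenchel–Young inequalities is standard and also occurs in [1, 3]. Our contribution is to express the remaining conditions, those involving a constant $K$ or a closure, through the same function. The addition is then performed once for the whole theorem.

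Section 2 fixes notation and records three rules for gauges. Section 3 proves the topology-free theorem, and Section 4 proves the full theorem. These proofs quote no outside result. Section 5 contains the examples.

## 2 Preliminaries on Conjugates and Gauges

### 2.1 Conjugates and $\varepsilon$-Subdifferentials

Throughout, $X$ is a nonempty set, $\mathcal L\subset\mathbb R^X$ is nonempty and closed under addition, and $f_1,\dots,f_m:X\to\mathbb R\cup\{+\infty\}$ satisfy
$$D:=\bigcap_{i=1}^m\operatorname{dom}f_i\neq\emptyset .$$
Nothing else is assumed. We write $f:=f_1+\dots+f_m$.

**Definition 1.** Let $h:X\to\mathbb R\cup\{+\infty\}$ have nonempty domain. Its *conjugate* is $h^*(l):=\sup_{y\in X}\{l(y)-h(y)\}$, $l\in\mathcal L$. For $\varepsilon\ge0$ and $x\in\operatorname{dom}h$, its *$\varepsilon$-subdifferential* is
$$\begin{aligned}\partial_\varepsilon h(x)&:=\{l\in\mathcal L: h(y)-h(x)\ge l(y)-l(x)-\varepsilon\ \text{ for all }y\in X\}\\&\phantom{:}=\{l\in\mathcal L: h^*(l)+h(x)-l(x)\le\varepsilon\}.\end{aligned}\tag{2}$$
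For $x\notin\operatorname{dom}h$, we set $\partial_\varepsilon h(x):=\emptyset$.

The infimal convolution in (1) is denoted by
$$q(l):=\inf\Big\{\sum_{i=1}^m f_i^*(l_i):\ l_i\in\mathcal L,\ \sum_{i=1}^m l_i=l\Big\},$$
with $\inf\emptyset=+\infty$. We also put
$$S_\varepsilon(x):=\sum_{i=1}^m\partial_\varepsilon f_i(x),\qquad U_\varepsilon(x):=\bigcup_{\substack{\varepsilon_1+\dots+\varepsilon_m=\varepsilon\\ \varepsilon_i\ge0}}\ \sum_{i=1}^m\partial_{\varepsilon_i}f_i(x).$$
Since $\varepsilon$-subdifferentials increase with $\varepsilon$,
$$U_\varepsilon(x)\subset S_\varepsilon(x)\subset U_{m\varepsilon}(x).\tag{3}$$
For $x\notin D$, these sets and $\partial_\varepsilon f(x)$ are empty. Only points of $D$ therefore need to be considered in the proofs.

### 2.2 Gauges

**Definition 2.** A function $u:\mathcal L\to[0,+\infty]$ is the *gauge* of a family $(A_\varepsilon)_{\varepsilon>0}$ of subsets of $\mathcal L$ if
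$$\{u<\varepsilon\}\subset A_\varepsilon\subset\{u\le\varepsilon\}\quad\text{for all }\varepsilon>0.$$

When $\mathcal L$ has a topology, $\bar u(l):=\sup_V\inf_V u$ denotes the lower semicontinuous hull of $u$, where $V$ ranges over the neighbourhoods of $l$. It is the greatest lower semicontinuous minorant of $u$, and its epigraph is the closure of $\operatorname{epi}u$.

**Proposition 3.** *Let $u$ and $v$ be the gauges of $(A_\varepsilon)$ and $(B_\varepsilon)$, and let $K>0$.*

*(a) $\bigcap_{\eta>0}A_{\varepsilon+\eta}=\{u\le\varepsilon\}$ for every $\varepsilon\ge0$.*

*(b) If $A_\varepsilon\subset B_{K\varepsilon}$ for all $\varepsilon>0$, then $v\le Ku$. If $v\le Ku$, then $A_\varepsilon\subset B_{2K\varepsilon}$ for all $\varepsilon>0$.*

*(c) For any topology on $\mathcal L$, $\bar u$ is the gauge of $(\operatorname{cl}A_\varepsilon)$.*

*Proof.* (a) We have $\{u\le\varepsilon\}\subset A_{\varepsilon+\eta}\subset\{u\le\varepsilon+\eta\}$.

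(b) Under the first hypothesis, $u(l)<\varepsilon$ implies $v(l)\le K\varepsilon$. Under the second, $A_\varepsilon\subset\{v\le K\varepsilon\}\subset B_{2K\varepsilon}$.

(c) If $\bar u(l)<\varepsilon$, every neighbourhood of $l$ meets $\{u<\varepsilon\}\subset A_\varepsilon$. The set $\{\bar u\le\varepsilon\}$ is closed and contains $A_\varepsilon$. ∎

## 3 Conditions for Zero Duality Gap

For $l\in\mathcal L$, consider the primal and dual problems
$$\inf_{x\in X}\{f(x)-l(x)\},\qquad \sup_{l_1+\dots+l_m=l}\ -\sum_{i=1}^m f_i^*(l_i).$$
Their values are $-f^*(l)$ and $-q(l)$, so (1) says that the duality gap is zero for every $l$. For $x\in D$, define
$$\alpha_x(l):=f^*(l)+f(x)-l(x),\qquad \gamma_x(l):=q(l)+f(x)-l(x).$$
A relation written without the subscript, such as $\gamma\le K\alpha$, is required to hold for all $x\in D$ and $l\in\mathcal L$.

By (2), $\partial_\varepsilon f(x)=\{\alpha_x\le\varepsilon\}$, so $\alpha_x$ is the gauge of $(\partial_\varepsilon f(x))$. Taking the infimum over $x$ in the definitions gives
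$$\inf_{x\in D}\alpha_x(l)=0,\qquad \inf_{x\in D}\gamma_x(l)=q(l)-f^*(l)\qquad\text{whenever }f^*(l)<+\infty.\tag{4}$$

**Proposition 4.** *For every $x\in D$, $\gamma_x$ is the gauge of $(U_\varepsilon(x))$. Moreover, $f^*\le q$.*

*Proof.* To a decomposition $l=l_1+\dots+l_m$ in $\mathcal L$, attach the numbers
$$r_i:=f_i^*(l_i)+f_i(x)-l_i(x)\in[0,+\infty].$$
Then $\gamma_x(l)$ is the infimum of $\sum r_i$ over all decompositions. By (2), $l\in U_\varepsilon(x)$ exactly when some decomposition has $\sum r_i\le\varepsilon$, since any slack can be added to $\varepsilon_1$. This proves the first claim. In particular $\gamma\ge0$, that is, $q(l)\ge l(x)-f(x)$ for all $x\in D$. Hence $q\ge f^*$. ∎

The next statement is [3, Theorem 16].

**Theorem 5.** *Let $\mathcal L$ be closed under addition and let $D\ne\emptyset$. The following conditions are equivalent.*

*(i) There is $K>0$ such that $\partial_\varepsilon f(x)\subset\sum_{i=1}^m\partial_{K\varepsilon}f_i(x)$ for all $x\in X$ and $\varepsilon>0$.*

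*(ii) $f^*=f_1^*\,\Box\cdots\Box\,f_m^*$ on $\mathcal L$.*

*(iii) $\partial_\varepsilon f(x)=\bigcap_{\eta>0}U_{\varepsilon+\eta}(x)$ for all $x\in X$ and $\varepsilon\ge0$.*

*Proof.* Condition (ii) means $\gamma=\alpha$. So does (iii), because by Proposition 3(a) it says that $\alpha_x$ and $\gamma_x$ have the same sublevel sets.

By (3), we may replace $S$ by $U$ in (i) at the cost of changing $K$. By Proposition 3(b), condition (i) therefore means that $\gamma\le K\alpha$ for some $K>0$.

This inequality holds if $\gamma=\alpha$. Conversely, if it holds, take the infimum over $x$. By (4), $q\le f^*$ wherever $f^*$ is finite. Since $f^*\le q$ everywhere, (ii) follows. ∎

The same formulas describe the gap at a single $l$. For $l=0$, the following corollary gives [3, Theorems 20 and 21].

**Corollary 6.** *Under the assumptions of Theorem 5, let $l\in\mathcal L$.*

*(a) $q(l)=f^*(l)<+\infty$ if and only if, for each $\varepsilon>0$, there is $x\in D$ with $l\in S_\varepsilon(x)$.*

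*(b) For $x\in D$, $q(l)=f^*(l)=l(x)-f(x)$ if and only if $l\in\bigcap_{\varepsilon>0}S_\varepsilon(x)$.*

*Proof.* By (3) and Proposition 4, the conditions on $S_\varepsilon$ mean $\inf_x\gamma_x(l)=0$ in (a) and $\gamma_x(l)=0$ in (b). Now use (4) and $l(x)-f(x)\le f^*(l)\le q(l)$. ∎

## 4 Gauges with Weak\* Topology

We now give $\mathcal L$ the weak\* topology, that is, the topology of pointwise convergence on $X$. The only property of it that we use is the continuity of each map $l\mapsto l(x)$.

### 4.1 Sum Rule for Subdifferentials

The additional hypothesis in [3, Theorem 35] can be either the sum rule
$$\partial_\varepsilon f(x)=\bigcap_{\eta>0}\operatorname{cl}U_{\varepsilon+\eta}(x)\quad\text{for all }x\in X,\ \varepsilon\ge0,\tag{5}$$
or the epigraph condition
$$\operatorname{epi}f^*=\operatorname{cl}\,(\operatorname{epi}f_1^*+\dots+\operatorname{epi}f_m^*)\quad\text{in }\mathcal L\times\mathbb R.\tag{6}$$

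For $x\in D$, let $\beta_x:=\overline{\gamma_x}$. By Propositions 4 and 3(c), $\beta_x$ is the gauge of $(\operatorname{cl}U_\varepsilon(x))$. Adding a finite continuous function commutes with taking the hull, so
$$\beta_x(l)=\bar q(l)+f(x)-l(x).\tag{7}$$

**Proposition 7.** *We have $\alpha\le\beta\le\gamma$. Each of (5) and (6) is equivalent to $\beta=\alpha$.*

*Proof.* As a supremum of continuous functions, $f^*$ is lower semicontinuous. Hence $f^*\le\bar q\le q$, which is the first claim.

By Proposition 3(a), (5) says that $\alpha_x$ and $\beta_x$ have the same sublevel sets, that is, $\beta=\alpha$.

The set $\sum\operatorname{epi}f_i^*$ lies between $\{(l,t):q(l)<t\}$ and $\operatorname{epi}q$, so its closure is $\operatorname{epi}\bar q$. Thus (6) says that $\bar q=f^*$, which by (7) is again $\beta=\alpha$. ∎

This contains [3, Theorem 31], which is the implication (6) ⇒ (5), together with its converse. For ordinary conjugation, related characterizations of the sum rule appear in [4].

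### 4.2 Zero Duality Gap with Weak\* Topology

We can now prove the main theorem.

**Theorem 8.** *Let $\mathcal L$ be closed under addition and carry the weak\* topology, and let $D\neq\emptyset$. Besides (i)–(iii) of Theorem 5, consider the following conditions.*

*(iv) $f_1^*\,\Box\cdots\Box\,f_m^*$ is lower semicontinuous.*

*(v) There is $K>0$ such that, for all $x\in D$ and $\varepsilon>0$,*
$$\operatorname{cl}\sum_{i=1}^m\partial_\varepsilon f_i(x)\subset\sum_{i=1}^m\partial_{K\varepsilon}f_i(x).$$

*Then*
$$\text{(i)}\iff\text{(ii)}\iff\text{(iii)}\implies\text{(iv)}\implies\text{(v)}.$$
*If (5) or (6) holds, all five conditions are equivalent.*

*Proof.* The conditions have the following meanings.

| Condition | Meaning | Reason |
|---|---|---|
| (i) | $\gamma\le K\alpha$ for some $K>0$ | proof of Theorem 5 |
| (ii), (iii) | $\gamma=\alpha$ | proof of Theorem 5 |
| (iv) | $\gamma=\beta$ | formula (7) |
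| (v) | $\gamma\le K\beta$ for some $K>0$ | (3) and Proposition 3(b), applied to $\operatorname{cl}U_\varepsilon(x)$ and $U_\varepsilon(x)$ |
| (5), (6) | $\beta=\alpha$ | Proposition 7 |

The first two rows are equivalent by Theorem 5. Since $\alpha\le\beta\le\gamma$, the second row implies the third, and the third implies the fourth with $K=1$. If $\beta=\alpha$, the fourth row is the first. ∎

**Remark 9.** (a) These are the implications established in the proof of [3, Theorem 35], where our conditions (i)–(v) are numbered (i), (iii), (v), (iv), (ii). There $X$ is normed and $\mathcal L$ is a closed linear subspace of $\mathbb R^X$. Neither assumption is needed here.

(b) The assumption $D\neq\emptyset$ is stated in [3, Theorem 16], on which [3, Theorem 35] rests, and it cannot be omitted. If $\mathcal L=\{0\}$ and $f_1,f_2$ are the indicator functions of two distinct points, then (i) holds vacuously, while $f^*(0)=-\infty$ and $q(0)=0$.

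(c) The translations of (i), (v) and (5) use no property of the topology. Hence (5) makes (i) and (v) equivalent for any topology on $\mathcal L$. This is [3, Proposition 18].

**Remark 10.** Let $X$ be a Hausdorff locally convex space, let $\mathcal L=X^*$, and let the $f_i$ be convex and lower semicontinuous. The Fenchel–Moreau theorem [10, Section 2.3] states that if a convex function on a Hausdorff locally convex space has a proper lower semicontinuous hull, then this hull is its biconjugate. Applied on $X$, it shows that $q$ is proper and $q^*=\sum f_i^{**}=f$. Applied to the convex function $q$ on $X^*$, for which $\bar q\ge f^*>-\infty$, it gives $\bar q=f^*$. Thus (5) holds, and Theorem 8 yields the lower semicontinuous case of [1, Theorem 3.2].

## 5 Examples

Neither one-way implication of Theorem 8 can be reversed without an additional hypothesis. In both examples, $\mathcal L$ is a two-dimensional vector space whose weak\* topology is the Euclidean one. Extending the functions by $+\infty$ makes $X$ a Euclidean space without changing any conjugate.

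**Example 11** ((iv) does not imply (ii)). Let $X=\{-1,1\}^2$, let $\mathcal L$ consist of the functions $x\mapsto ax_1+bx_2$, and put
$$f_1(x)=x_1x_2,\qquad f_2(x)=-x_1x_2.$$
The function $q$ is finite and convex on $\mathcal L\cong\mathbb R^2$, hence continuous. Each $f_i$ equals $-1$ at two opposite points of $X$, so $f_i^*\ge1$ everywhere. Therefore $q(0)\ge2$, whereas $f^*(0)=0$.

**Example 12** ((v) does not imply (iv)). We adapt the classical duality gap example based on $e^{-\sqrt{uv}}$. On $\mathbb R^2$, let $\varphi_1(u,v)=\max\{0,1-\sqrt{uv}\}$ for $u,v\ge0$, and let $\varphi_1=+\infty$ elsewhere. Let $\varphi_2$ be the indicator function of $\{0\}\times\mathbb R$. Both functions are proper, convex and lower semicontinuous. Denote their ordinary conjugates by $g_1$ and $g_2$.

Take $X=\mathbb R^2\times\{0,1\}$, let $\mathcal L$ consist of the functions $(y,t)\mapsto\langle z,y\rangle$ with $z\in\mathbb R^2$, and put
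$$f_1(y,t)=g_1(y)+t,\qquad f_2(y,t)=g_2(y)+1-t.$$
Since $g_1(0)=g_2(0)=0$, we have $D\neq\emptyset$. By the Fenchel–Moreau theorem, $f_i^*=\varphi_i$. Hence
$$q(u,v)=\inf_{w\in\mathbb R}\varphi_1(u,w)=\begin{cases}+\infty,&u<0,\\ 1,&u=0,\\ 0,&u>0.\end{cases}$$
So (iv) fails, while $q\le\bar q+1$, that is, $\gamma\le\beta+1$.

For $x=(y,t)\in D$, the Fenchel–Young inequality gives
$$\gamma_x(z)=1+\inf_{z_1+z_2=z}\ \sum_{i=1}^2\big(\varphi_i(z_i)+g_i(y)-\langle z_i,y\rangle\big)\ge1.$$
Thus $\beta\ge1$, and so $\gamma\le2\beta$. By the table in Section 4.2, (v) holds.
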